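\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\f}{\varphi}
\newcommand{\ff}{\psi}
\newcommand{\To}{\Rightarrow}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\bCL}{\mathbf{CL}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\FF}{\mathsf{F}}

\title{Decidable Reasoners in an Unaxiomatizable World}
\author{Claude}
\date{Autonomous unpublished manuscript}

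\begin{document}
\maketitle

\begin{abstract}
Sedl\'ar and Vigiani turn a relevant modal logic $\sL$, which governs an agent's reasoning, into a logic $\CL$ describing that agent in a classical world. They prove $\CL$ complete for a list of standard systems $\sL$. We show that this cannot be improved to a transfer theorem. Every consistent normal modal logic is the $\land,\lor,\neg,\Box$-fragment of $\CL$ for some $\sL$, over a weak relevant base, that has the finite model property. If the modal logic is finitely axiomatizable, then $\sL$ can be taken to be finitely axiomatized and decidable. For such $\sL$, the system $\CL$ can be undecidable, and validity in its frames can be as hard as second-order logic. A second construction shows that completeness also fails to transfer over the propositional logics $\mathbf{T}$, $\mathbf{E}$, $\mathbf{R}$ and $\mathbf{RM}$.
\end{abstract}

\section{Introduction}

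The \emph{transfer problem} for a way of combining logics is the question of which properties of the components are inherited by the combination. For fusions of classical normal modal logics the answer is favourable, since Kripke completeness, the finite model property and decidability are all inherited \cite{KW,Wolter}.

Sedl\'ar and Vigiani \cite{SV22}, developing an idea of Levesque \cite{Levesque}, combine classical propositional logic with a relevant modal logic $\sL$. The result is an epistemic logic $\CL$ in which facts obey classical logic and beliefs are closed under $\sL$. Its semantics uses $W$-frames, that is, Routley--Meyer frames with a designated set of classical possible worlds. The main theorem of \cite{SV22} says that $\CL$ is complete whenever $\sL$ is assembled from a certain list of axioms and rules. Completeness theorems have since been obtained for versions of the framework with implicit belief \cite{SV23}, neighbourhoods \cite{SV24} and quantifiers \cite{Ferenz}; see also \cite{Vigiani}.

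The definition of $\CL$ makes sense for any axioms, but the proof in \cite{SV22} uses the fact that the listed systems are canonical. The natural strengthening would say that $\CL$ is complete whenever $\sL$ is, or at least whenever $\sL$ is finitely axiomatized and has the finite model property. To our knowledge, this has been neither proved nor refuted. Incomplete relevant modal logics are known \cite{Goble,Mares00,Standefer}, and so are relevant modal logics that contain their classical counterparts \cite{Mares93}. A counterexample to transfer has to be of a different kind, because its defect must be absent from $\sL$ and appear only in $\CL$.

In this paper we show that transfer fails, and that it fails badly. (i) Every consistent normal modal logic $\Lambda$ is exactly the $\land,\lor,\neg,\Box$-fragment of $\CL$ for some $\sL$ with the finite model property. The system $\sL$ simply adds axioms for $\Lambda$, written with material implication, to a weak relevant logic. (ii) The formulas of this fragment that are valid in the $W$-frames for $\CL$ are exactly those valid in the Kripke frames for $\Lambda$. (iii) If $\Lambda$ is finitely axiomatizable, then $\sL$ can be taken to be finitely axiomatized and decidable in doubly exponential space. Hence, for such $\sL$, the system $\CL$ can be undecidable, and the logic of its frames can lack any recursive axiomatization. (iv) Over every propositional base of \cite{SV22} without the mingle axiom, and over $\mathbf{RM}$, finitely many modal axioms yield a complete $\sL$ with an incomplete $\CL$. All our systems lie outside the list in \cite{SV22}, so they do not conflict with the theorem proved there.

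We borrow three ideas. That collapsing a model yields a finite inconsistent model of the same extensional axioms goes back to Dunn \cite{Dunn79} and to work on relevant arithmetic \cite{MM}. The use of ``may'' and ``must'' transitions to approximate an accessibility relation comes from program verification \cite{LT,DGG}. The example in (iv) adapts van Benthem's incomplete logic \cite{vB} and its general frame. What has to be added is a collapse that preserves a given formula with relevant implications and validates the axioms under \emph{all} valuations on the resulting frame.

Section~\ref{sec:prelim} recalls the framework and Section~\ref{sec:idea} explains the strategy. Section~\ref{sec:kripke} relates $\CL$ to classical modal logic. Results (i)--(iii) are proved in Section~\ref{sec:rep} and result (iv) in Section~\ref{sec:strong}. One auxiliary proof is deferred to the appendix.

\section{Relevant modal logics and their classical extensions}\label{sec:prelim}

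We follow the notation of \cite{SV22}. The set $Fm$ of formulas is built from variables by $\land,\lor,\to,\neg$, the epistemic operator $\Box$ and the auxiliary operator $\Box_L$. We put $\Diamond\f:=\neg\Box\neg\f$ and $\f\supset\ff:=\neg\f\lor\ff$.

\begin{definition}
A \emph{frame} $(S,\leq,R,*,Q,Q_L)$ is a poset with an antitone function $*$, a ternary relation $R$ and binary relations $Q,Q_L$. Each relation is monotone in its last argument and antitone in the others. An \emph{$L$-frame} has in addition an upset $L$ of \emph{logical} states such that
\begin{gather}
\forall s\,\exists x\,(x\in L \And Rxss),\label{L1}\\
x\in L \And Rxst\To s\leq t.\label{L2}
\end{gather}
\end{definition}

Valuations assign upsets to variables, and $\land,\lor$ are evaluated pointwise. Further, $s\models\neg\f$ iff $s^*\not\models\f$; $s\models\f\to\ff$ iff $Rstu$ and $t\models\f$ always imply $u\models\ff$; and $\Box,\Box_L$ quantify universally over $Q$- and $Q_L$-successors. Truth is preserved upwards. A formula is valid in an $L$-frame if it holds throughout $L$ under every valuation. In particular, $\f\to\ff$ is valid iff $\ff$ always holds wherever $\f$ does.

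The system $\mathsf{BM.C}$ has the following axioms, where $\boxdot\in\{\Box,\Box_L\}$:
\begin{gather*}
p\to p,\quad p\land q\to p,\quad p\land q\to q,\quad p\to p\lor q,\quad q\to p\lor q,\\
(p\to q)\land(p\to r)\to(p\to q\land r),\quad (p\to r)\land(q\to r)\to(p\lor q\to r),\\
\neg(p\land q)\to\neg p\lor\neg q,\quad \neg p\land\neg q\to\neg(p\lor q),\\
p\land(q\lor r)\to(p\land q)\lor(p\land r),\quad {\boxdot}p\land{\boxdot}q\to{\boxdot}(p\land q).
\end{gather*}
Its rules are substitution, modus ponens, adjunction, the rules from $\f\to\ff$ to $\neg\ff\to\neg\f$ and to ${\boxdot}\f\to{\boxdot}\ff$, and the rule from $\f'\to\f$ and $\ff\to\ff'$ to $(\f\to\ff)\to(\f'\to\ff')$.

Figure~\ref{fig} shows the part of the list in \cite{SV22} that we need. By a \emph{system} $\sL$ we mean $\mathsf{BM.C}$ extended by any axioms and possibly by the rules (ER) and (Nec). Its set of theorems is $Th(\sL)$. It is \emph{complete} if each non-theorem fails in an $L$-frame validating $Th(\sL)$. It has the \emph{finite model property} if that frame can always be taken finite.

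\begin{figure}[ht]
\centering\small
\begin{tabular}{lll}
 & \textbf{Frame condition} & \textbf{Axiom or rule}\\ \hline
(DN) & $s^{**}=s$ & $p\leftrightarrow\neg\neg p$\\
(Cp) & $Rstu\To Rsu^*t^*$ & $(p\to q)\to(\neg q\to\neg p)$\\
(WB) & $Rstu\To\exists y(Rsty\And Rsyu)$ & $(p\to q)\land(q\to r)\to(p\to r)$\\
(X) & $s\in L\To s^*\leq s$ & $p\lor\neg p$\\
(Rd) & $Rss^*s$ & $(p\to\neg p)\to\neg p$\\
(B) & $Rstx\And Rxuv\To\exists y(Rtuy\And Rsyv)$ & $(p\to q)\to((r\to p)\to(r\to q))$\\
(CB) & $Rstx\And Rxuv\To\exists y(Rsuy\And Rtyv)$ & $(p\to q)\to((q\to r)\to(p\to r))$\\
(W) & $Rstu\To\exists y(Rsty\And Rytu)$ & $(p\to(p\to q))\to(p\to q)$\\
(C) & $Rstx\And Rxuv\To\exists y(Rsuy\And Rytv)$ & $(p\to(q\to r))\to(q\to(p\to r))$\\
(M) & $Rstu\To s\leq u\text{ or }t\leq u$ & $p\to(p\to p)$\\
(ER) & $\exists x(x\in L\And Rsxs)$ & $\f\ /\ (\f\to\ff)\to\ff$\\
(Nec) & $x\in L\And Qxs\To s\in L$ & $\f\ /\ \Box\f$\\ \hline
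\end{tabular}
\caption{The eleven propositional conditions and necessitation.}\label{fig}
\end{figure}

A \emph{theory} is a set of formulas closed under conjunction and under implications provable in $\sL$. It is \emph{prime} if it contains a disjunct of each disjunction that it contains. The prime theories $\emptyset$ and $Fm$ are called \emph{trivial}. The \emph{canonical frame} consists of the set $S^c$ of all prime theories, ordered by inclusion, with
\begin{gather*}
L^c=\{s\mid Th(\sL)\subseteq s\},\qquad s^*=\{\f\mid\neg\f\notin s\},\qquad Q^cst\iff\{\f\mid\Box\f\in s\}\subseteq t,\\
R^cstu\iff\{\ff\mid \f\to\ff\in s\text{ for some }\f\in t\}\subseteq u,
\end{gather*}
and $Q^c_L$ defined like $Q^c$. We use the following standard facts \cite{Fuhrmann,RLR,SV22}.

\begin{lemma}\label{lem:canon}
Each axiom or rule in Figure~\ref{fig} is sound for $L$-frames satisfying its condition. The canonical frame of any system is an $L$-frame, and it satisfies the condition of each entry that the system includes. Under the valuation $V(p)=\{s\mid p\in s\}$ we have $s\models\f$ iff $\f\in s$. Every non-theorem is missing from some member of $L^c$.
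\end{lemma}

\begin{definition}[\cite{SV22}]
A frame is \emph{bounded} if it has a least element $0$ and a greatest element $1$ such that $0^*=1$ and $1^*=0$; $R010$; $R1st$ implies $s=0$ or $t=1$; and, for $Q'\in\{Q,Q_L\}$, $Q'00$ holds and $Q'1s$ implies $s=1$. A \emph{possible world} is a state $w$ such that $w^*=w$, $Rwww$ and
\[Rwst\To(s=0\text{ or }w\leq t)\And(t=1\text{ or }s\leq w).\]
A \emph{$W$-frame} is a bounded frame with a set $W$ of possible worlds such that \eqref{L1} and \eqref{L2} hold with the set of $Q_L$-successors of $W$ in place of $L$.
\end{definition}

Valuations on a $W$-frame assign upsets containing $1$ and omitting $0$, and validity means truth throughout $W$. Every formula holds at $1$, none holds at $0$, and $\neg,\to$ are Boolean at possible worlds \cite[Section 4]{SV22}.

\begin{definition}[\cite{SV22}]
The system $\CL$ consists of classical propositional logic with modus ponens and substitution; the axiom $\Box_L\alpha$ for each axiom $\alpha$ of $\sL$; the rules of $\sL$ with $\Box_L$ prefixed to their premises and conclusions; and the Bridge Rule $\Box_L(\f\to\ff)\,/\,\f\to\ff$.
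\end{definition}

We write $\bCL$ for the set of formulas valid in all $W$-frames that validate $Th(\CL)$, and we call $\CL$ \emph{complete} if $Th(\CL)=\bCL$. An incomplete $\CL$ is thus not the logic of any class of $W$-frames, whatever frame conditions one chooses.

\section{Material axioms in a classical world}\label{sec:idea}

Our examples rest on the behaviour of material implication. The formula $\f\supset\ff$ holds at $x$ iff $x^*\models\f$ implies $x\models\ff$. So a material axiom constrains one state in terms of another. For instance, $\Box p\supset\Box\Box p$ is valid at $x$ iff whatever $x$ reaches in two steps, $x^*$ reaches in one. This is easy to arrange if $x$ has few successors and $x^*$ has many. At a possible world, however, $x=x^*$. The constraint then applies to its own output, and the successors of $x$ must be closed under $Q$.

To build finite frames for $\sL$, we replace sets of prime theories by pairs of states. One state of the pair has only those successors that all theories in the set must have. The other has all successors that they may have. Material axioms survive this approximation, however complicated they are. A possible world cannot be split in this way, and we show next that at possible worlds the same axioms have their full classical force.

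\section{Kripke frames in $W$-frames}\label{sec:kripke}

A formula is \emph{extensional} if it contains neither $\to$ nor $\Box_L$. We regard classical normal modal logics as sets of extensional formulas. For such a logic $\Lambda$, let $\Lambda^\kappa$ be the set of formulas valid in all Kripke frames for $\Lambda$. The least normal logic containing $\Gamma$ is $\mathbf K\oplus\Gamma$. The formula $\f^\flat$ results from $\f$ by erasing $\Box_L$ and replacing $\to$ with $\supset$.

Let $\Gamma_0$ consist of a standard finite set of axioms for classical logic in $\land,\lor,\neg,\supset$, written in the variables $p_1,p_2,p_3$, together with
\begin{equation}\label{K}
\Box(p_1\supset p_2)\supset(\Box p_1\supset\Box p_2).
\end{equation}
Then $\mathbf K\oplus\Gamma$ is the closure of $\Gamma_0\cup\Gamma$ under substitution, necessitation and detachment for $\supset$.

\begin{lemma}\label{lem:syntax}
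Let $\sL$ be any system.
\begin{enumerate}
\item If $\sL$ has the rule (ER) or the axiom $\Box_Lp\to p$, then $Th(\sL)\subseteq Th(\CL)$.
\item If $\Gamma$ is extensional and $\vdash_{\CL}\Box^i\alpha$ for all $i\geq0$ and $\alpha\in\Gamma_0\cup\Gamma$, then $\mathbf K\oplus\Gamma\subseteq Th(\CL)$.
\item If a normal logic $\Lambda$ contains $\alpha^\flat$ for each axiom $\alpha$ of $\sL$, then it contains $\f^\flat$ for each $\f\in Th(\CL)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By induction on proofs, $\vdash_{\sL}\f$ implies $\vdash_{\CL}\Box_L\f$. By the Bridge Rule, $\CL$ therefore proves all implications that $\sL$ proves. For a theorem $\f$ of $\sL$, these include $(\f\to\f)\to\f$ or $\Box_L\f\to\f$, and $\CL$ proves both antecedents.

(ii) The set of extensional $\f$ with $\vdash_{\CL}\Box^i\f$ for all $i$ is closed under substitution and necessitation. For detachment it suffices that $\CL$ proves all formulas $\Box^i(\f\supset\ff)\supset(\Box^i\f\supset\Box^i\ff)$. This is clear for $i=0$. For $i+1$, prefix an instance of \eqref{K} by $\Box^i$ and apply the induction hypothesis twice.

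(iii) The translation sends each axiom of $\CL$ into $\Lambda$, and each rule of $\CL$ to a rule under which all normal logics are closed.
\end{proof}

\begin{lemma}\label{lem:inside}
A $W$-frame that validates a normal logic $\Lambda$ also validates $\Lambda^\kappa$.
\end{lemma}
\begin{proof}
We may assume $0\neq1$, as otherwise there are no valuations. Let $U$ be the set of states reachable from $W$ by finite $Q$-paths, possibly of length zero, that consist of fixed points of $*$. Then $0,1\notin U$. Since $\Lambda$ is closed under necessitation, it holds at each $u\in U$ under every valuation.

Let $u\in U$ and $Quv$. We have $v\neq0$, because $u\models\Box(p\lor\neg p)$. Moreover $v^*\leq v$. This is trivial if $v=1$, and otherwise it follows from $v\models p\lor\neg p$ under $V(p)=\{s\mid s\not\leq v\}$.

Now let $Qut$ with $t\neq1$. Put $V(p_1)=\{s\mid Qus\}$ and $V(p_2)=\{s\mid s\not\leq t\}$. Then $u\models\Box p_1$ and $u\not\models\Box p_2$. By \eqref{K} and $u=u^*$, some successor $v$ of $u$ refutes $p_1\supset p_2$. This means that $Quv^*$ and $v\leq t$. The previous paragraph gives $v^*\leq v$ and $v^{**}\leq v^*$, and the first of these gives $v^*\leq v^{**}$. So $v^*$ is a successor of $u$ that belongs to $U$ and lies below $t$.

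Consequently $\Box\f$ holds at $u\in U$ iff $\f$ holds at all successors of $u$ in $U$. By induction, extensional formulas are evaluated on $U$ just as in the Kripke frame $(U,Q\cap U^2)$. Fixed points of $*$ form an antichain, so any subset of $U$ is the trace on $U$ of an upset containing $1$ and omitting $0$. Hence this Kripke frame validates $\Lambda$, and so $\Lambda^\kappa$. As $W\subseteq U$, we are done.
\end{proof}

\begin{lemma}\label{lem:outside}
For each Kripke frame $(U,\prec)$ there is a $W$-frame that validates exactly those $\f$ for which $(U,\prec)$ validates $\f^\flat$.
\end{lemma}
\begin{proof}
Order $U$ discretely, add bounds $0,1$ and let $W=U$. Let $*$ fix $U$ and swap the bounds. Let $Rstu$ iff $s=0$, $t=0$, $u=1$ or $s=t=u$. Let $Qst$ iff $s=0$, $t=1$ or $s\prec t$, and let $Q_L$ be $\leq$. This is a $W$-frame by inspection. At points of $U$ the propositional connectives are Boolean, $\Box$ is the box of $\prec$, and $\Box_L\f$ is equivalent to $\f$.
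\end{proof}

\section{Representation}\label{sec:rep}

In this section we prove the main theorem. Let $d(\f)$ be the nesting depth of $\Box$ in $\f$.

\begin{definition}
Let $\Lambda$ be a consistent normal modal logic. For finite $k\geq3$, let $\Lambda_k$ be the set of $\alpha\in\Lambda$ with variables among $p_1,\dots,p_k$ and $d(\alpha)\leq k$. Let $\Lambda_\omega=\Lambda$. For $3\leq k\leq\omega$, the system $\sL(\Lambda,k)$ extends $\mathsf{BM.C}$ by (DN), (X), (ER), (Nec) and the axioms $\Lambda_k$.
\end{definition}

For finite $k$, finitely many of these axioms suffice. Indeed, by (DN) and the De Morgan laws, an extensional formula is provably equivalent to a lattice combination of its variables, its outermost boxed subformulas and their negations. By distributivity and induction on depth, $\Lambda_k$ is finite up to equivalence in $\mathsf{BM.C}$ with (DN).

Fix $\sL=\sL(\Lambda,k)$ and a non-theorem $\f_0$. Let $\Phi$ be the set of subformulas of $\f_0$, and let $m=|\Phi|$ and $n=d(\f_0)$. We construct a finite $L$-frame for $\sL$ that refutes $\f_0$.

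The set $S^c$ is closed in the product space $2^{Fm}$, so it is a compact Hausdorff space. The map $*$ is a continuous involution and $Q^c$ is a closed relation. Hence, if $Y\subseteq S^c$ is closed, so are
\[Y^*=\{y^*\mid y\in Y\}\quad\text{and}\quad Q^{-1}Y=\{x\mid Q^cxy\text{ for some }y\in Y\}.\]

\begin{lemma}[Separation]\label{lem:sep}
Let $X,Y\subseteq S^c$ be non-empty and closed, with $x\not\subseteq y$ for all $x\in X$ and $y\in Y$. Then some formula belongs to every member of $X$ and to no member of $Y$.
\end{lemma}
\begin{proof}
Choose $\f_{xy}\in x\setminus y$. By compactness of $Y$, for each $x$ some finite conjunction $\f_x$ of the $\f_{xy}$ belongs to no member of $Y$. By compactness of $X$, some finite disjunction of the $\f_x$ belongs to every member of $X$.
\end{proof}

Call a non-empty set $X\subseteq S^c$ \emph{homogeneous} if $x\cap\Phi$ and $x^*\cap\Phi$ do not depend on $x\in X$. Its \emph{type} $\tp(X)$ is the common value of $x\cap\Phi$.

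\begin{lemma}\label{lem:cells}
There are families $\mathcal C_0,\dots,\mathcal C_n$ of closed homogeneous sets, called \emph{cells}, with $2^{2^{O(m\log m)}}$ members in total, such that:
\begin{enumerate}
\item each $\mathcal C_i$ covers $S^c$ and is closed under $X\mapsto X^*$;
\item if $i>0$, $X\in\mathcal C_i$ and $\Box\f\in\Phi\setminus\tp(X)$, then $X\subseteq Q^{-1}Y$ for some $Y\in\mathcal C_{i-1}$ with $\f\notin\tp(Y)$;
\item for each cell $X$ there are $x_X\in X$, $Z_X\in\mathcal C_n$ and $z_X\in Z_X\cap L^c$ with $R^cx_Xz_Xx_X$; if $X$ meets $L^c$, then moreover $x_X\in L^c$ and $Z_X=\{z_X\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal C_0$ consist of the maximal homogeneous sets. Let $\mathcal C_{i+1}$ consist of the non-empty sets
\[C\cap\bigcap_{Y\in\mathcal A}Q^{-1}Y\cap\bigcap_{Y\in\mathcal B}(Q^{-1}Y)^*,\]
where $C\in\mathcal C_0$ and $\mathcal A,\mathcal B\subseteq\mathcal C_i$ have at most $m$ members each, subject to the following requirement. For each $\Box\f\in\Phi\setminus\tp(C)$ some $Y\in\mathcal A$ has $\f\notin\tp(Y)$, and likewise for $C^*$ and $\mathcal B$.

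Property (ii) and closure under $*$ are immediate. To cover a theory $s$, choose successors of $s$ and of $s^*$ witnessing their missing boxed formulas in $\Phi$, and cover these successors by members of $\mathcal C_i$. The size bound follows from $|\mathcal C_0|\leq4^m$, $|\mathcal C_{i+1}|\leq4^m(|\mathcal C_i|+1)^{2m}$ and $n\leq m$.

To obtain (iii), we enlarge $\mathcal C_n$. For each cell $X$ constructed so far that meets $L^c$, choose $x_X\in X\cap L^c$. By (ER) there is $z\in L^c$ with $R^cx_Xzx_X$. As $L^c$ is closed under intersections of chains, $z$ includes a minimal member $z_X$ of $L^c$, and still $R^cx_Xz_Xx_X$. Add $\{z_X\}$ and $\{z_X^*\}$ to $\mathcal C_n$. Each new singleton lies in an old member of $\mathcal C_n$, so (i) and (ii) persist, and so does the size bound.

No further cells are needed. If $z$ is minimal in $L^c$, then (ER) and \eqref{L2} give $R^czzz$, which settles the cell $\{z\}$. If also $z^*\in L^c$, then $z^*=z$ by (X) and minimality. Finally, for a cell $X$ disjoint from $L^c$, choose any $x_X\in X$, obtain $z_X$ from (ER), and let $Z_X$ be any member of $\mathcal C_n$ containing $z_X$.
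\end{proof}

By Makinson's theorem \cite{Makinson}, every consistent normal modal logic is valid in a one-point Kripke frame. Fix such a frame for $\Lambda$.

\begin{definition}\label{def:F}
The states of the structure $F$ are the triples $(X,i,+)$ and $(X,i,-)$ with $X\in\mathcal C_i$, called \emph{positive} and \emph{negative} states of \emph{rank} $i$, and one further state $e$. The relation $\leq$ consists of $e\leq e$ and the following pairs:
\begin{align*}
(X,i,+)\leq(Y,j,+)&\iff i\geq j\And\forall x\in X\,\exists y\in Y\ x\subseteq y,\\
(X,i,-)\leq(Y,j,-)&\iff i\leq j\And\forall y\in Y\,\exists x\in X\ x\subseteq y,\\
(X,i,-)\leq(Y,j,+)&\iff\exists x\in X\,\exists y\in Y\ x\subseteq y.
\end{align*}
We put $(X,i,\pm)^*=(X^*,i,\mp)$ and $e^*=e$. The logical states are $e$ and the $(X,i,+)$ such that $X$ meets $L^c$. The \emph{basic} tuples are as follows, where $a$ is any state $(X,i,\pm)$:
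\begin{itemize}
\item[(q1)] $Q\,(X,i,+)\,(Y,j,+)$, if $X\subseteq Q^{-1}Y$ and $\tp(Y)\neq\Phi$;
\item[(q2)] $Q\,(X,i,-)\,(Y,n,-)$, if $X$ meets $Q^{-1}Y$;
\item[(q3)] $Qee$, if the chosen one-point frame is reflexive;
\item[(q4)] $Q_L\,a\,(Y,n,-)$, if $Q^c_Lxy$ for some $x\in X$ and $y\in Y$;
\item[(r1)] $R\,a\,(Y,n,-)\,(Z,n,+)$, if $R^cx_Xyz$ for some $y\in Y$ and $z\in Z$;
\item[(r2)] $R\,a\,(Z_X,n,+)\,a$;
\item[(r3)] $Rebb$, for every state $b$.
\end{itemize}
The relations $Q,Q_L,R$ consist of the tuples obtained from basic ones by raising the last argument and lowering the others.
\end{definition}

It follows directly from the definition that $\leq$ is a preorder, $*$ is antitone and the logical states form an upset. All the structure respects mutual $\leq$, so identifying mutually related states gives a poset and changes no truth values. We leave this identification tacit. The type of $(X,i,\pm)$ is $\tp(X)$, and types increase along $\leq$.

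\begin{lemma}\label{lem:frame}
$F$ is an $L$-frame satisfying (DN), (X), (ER) and (Nec).
\end{lemma}
\begin{proof}
Condition \eqref{L1} holds by (r3). As the logical states form an upset, it suffices to check \eqref{L2} and (Nec) on basic tuples whose first argument is logical. In (r1) we then have $x_X\in L^c$, so $y\subseteq z$ and $(Y,n,-)\leq(Z,n,+)$. In (r2) we have $Z_X=\{z_X\}$ and $z_X\subseteq x_X$, so $(Z_X,n,+)\leq(X,i,+)$. In (q1), a member of $X\cap L^c$ has a successor in $Y$, and that successor is in $L^c$. Cases (r3) and (q3) are trivial.

Condition (ER) holds by (r2) and $Reee$, and (DN) is clear. If $x\in X\cap L^c$, then $x^*\subseteq x$, so $(X^*,i,-)\leq(X,i,+)$. This gives (X).
\end{proof}

A state $a\neq e$ is \emph{generous} for $\f$ if it is positive or has rank at least $d(\f)$. It is \emph{cautious} for $\f$ if it is negative or has rank at least $d(\f)$. Both properties pass to subformulas, $*$ exchanges them, and generosity is preserved upwards. States of rank $n$ have both properties for all $\f\in\Phi$.

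\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $V(p)=\{a\neq e\mid p\in\tp(a)\}$. For all $\f\in\Phi$ and $a=(X,i,\pm)$:
\begin{enumerate}
\item if $a$ is generous for $\f$ and $\f\in\tp(a)$, then $a\models\f$;
\item if $a$ is cautious for $\f$ and $\f\notin\tp(a)$, then $a\not\models\f$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use simultaneous induction on $\f$. Variables, $\land$ and $\lor$ are immediate. For $\neg\ff$, apply the other half of the hypothesis to $a^*$, noting that $\neg\ff\in\tp(a)$ iff $\ff\notin\tp(a^*)$. The assumptions of (i) are preserved upwards, as is truth. So in the remaining cases of (i) it suffices to consider basic tuples with first argument $a$.

Let $\f=\Box\ff$. For (i), a basic successor of $a$ has $\ff$ in its type, and it is positive or of rank $n$. Hence it satisfies $\ff$. For (ii) with $a$ negative, take a $Q^c$-successor $y$ of $x_X$ that omits $\ff$, and a cell $Y\in\mathcal C_n$ containing $y$. Then $(Y,n,-)$ is a successor of $a$ refuting $\ff$. For (ii) with $a$ positive, we have $i>d(\ff)$. Take $Y$ as in Lemma~\ref{lem:cells}(ii). Then $(Y,i-1,+)$ is a successor of $a$ by (q1), and it is cautious for $\ff$, so it refutes $\ff$.

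For $\f=\Box_L\ff$, argue as for $\Box$ at negative states, using (q4).

Let $\f=\ff\to\chi$. For (i), take a basic triple $Rabc$ with $b\models\ff$. As $b$ has rank $n$, we have $\ff\in\tp(b)$. In both (r1) and (r2), the underlying canonical triple gives $\chi\in\tp(c)$. The state $c$ has rank $n$ or equals $a$, so it is generous for $\chi$, and $c\models\chi$. For (ii), there are $y,z$ with $R^cx_Xyz$, $\ff\in y$ and $\chi\notin z$. Covering them by members of $\mathcal C_n$ gives a triple (r1) that refutes $\f$ at $a$.
\end{proof}

It remains to show that $F$ validates the axioms. We do so by turning a valuation on $F$ into a substitution. Some care is needed because no formula belongs to the empty theory.

\begin{lemma}\label{lem:valid}
Every $\alpha\in\Lambda_k$ is valid in $F$.
\end{lemma}
\begin{proof}
Fix any valuation on $F$. The formula $\alpha$ holds at $e$, where it is evaluated as in the chosen one-point frame. Let $\beta$ be the negation normal form of $\neg\alpha$, built from literals by $\land,\lor,\Box,\Diamond$. By (DN), $\beta$ and $\neg\alpha$ hold at the same states of $F$.

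For a literal $\lambda$, let $P_\lambda$ be the union of the cells $X$ such that some state $(X,i,-)$ satisfies $\lambda$. This set is closed. We have
\begin{equation}\label{incompat}
x\in P_p\And y\in P_{\neg p}\ \To\ x\not\subseteq y^*.
\end{equation}
Otherwise there would be negative states $a\models p$ and $b\models\neg p$ with $a\leq b^*$, which is impossible.

Let $J$ be the set of literals $\lambda$ with $\emptyset\in P_\lambda$, and call a variable \emph{special} if one of its two literals is in $J$. By \eqref{incompat} and $\emptyset^*=Fm$, the complement of a literal in $J$ holds at no negative state.

We define a substitution $\sigma$. If $p$ is special, let $\sigma p=\bigwedge\Phi$. Otherwise, Lemma~\ref{lem:sep} applies to $P_p\cup\{Fm\}$ and $(P_{\neg p})^*\cup\{\emptyset\}$, and we let $\sigma p$ be the separating formula. In this second case $\sigma p$ belongs to all members of $P_p$, and $\neg\sigma p$ to all members of $P_{\neg p}$.

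For $\gamma$ in negation normal form we define $\gamma^J$, which is either a formula or the marker $\true$.
\begin{itemize}
\item A literal in the variable $p$ becomes $\true$ if it is in $J$, becomes $p\land\neg p$ if its complement is in $J$, and is otherwise unchanged.
\item The operation commutes with $\land,\lor,\Box,\Diamond$ when no argument becomes $\true$.
\item A conjunction with one conjunct $\true$ becomes the other conjunct. A disjunction with a disjunct $\true$ becomes $\true$, and so does $\Box\,\true$.
\item If $\gamma^J=\true$, then $(\Diamond\gamma)^J=\Diamond(p\lor\neg p)$, where $p$ is a special variable of $\gamma$.
\end{itemize}
In $\mathbf K$, with $\true$ read as a tautology, $\beta^J$ is equivalent to the result of substituting tautologies or contradictions for the special variables of $\beta$. Since $\neg\beta\in\Lambda$ and $\Lambda$ is consistent, $\beta^J$ is a formula and $\neg\beta^J\in\Lambda$. No variables were introduced and the depth did not grow. Hence $\neg\beta^J\in\Lambda_k$, and $\vdash_{\sL}\neg\sigma(\beta^J)$.

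We claim that, whenever $\gamma^J\neq\true$,
\begin{equation}\label{concrete}
(X,i,-)\models\gamma\And x\in X\ \To\ \sigma(\gamma^J)\in x.
\end{equation}
The proof is by induction on $\gamma$. For literals, \eqref{concrete} is vacuous or holds by the choice of $\sigma$. The cases of $\land$ and $\lor$ are immediate.

Let $\gamma=\Box\delta$, so that $\delta^J\neq\true$. If $Q^cxy$, choose $Y\in\mathcal C_n$ containing $y$. By (q2), $(Y,n,-)\models\delta$, and so $\sigma(\delta^J)\in y$. As $y$ was arbitrary, $\Box\sigma(\delta^J)\in x$.

Let $\gamma=\Diamond\delta$. Then $(X^*,i,+)\not\models\Box\neg\delta$. So there is a pair (q1) from some $(X',i',+)\geq(X^*,i,+)$ to a state $(Y,j,+)$ refuting $\neg\delta$. Thus $(Y^*,j,-)\models\delta$. The theory $x^*$ is included in a member of $X'\subseteq Q^{-1}Y$, so $Q^cx^*y$ for some $y\in Y$. It follows that $\Diamond\theta\in x$ for every $\theta\in y^*$. If $\delta^J\neq\true$, then $\sigma(\delta^J)\in y^*$ by the induction hypothesis. If $\delta^J=\true$, we use $\tp(Y)\neq\Phi$. It gives $\neg\bigwedge\Phi\in y^*$, and so $\sigma(p\lor\neg p)\in y^*$ for special $p$. This proves \eqref{concrete}.

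Now suppose that a logical state $(X,i,+)$ refutes $\alpha$, and take $x\in X\cap L^c$. Then $(X^*,i,-)\models\beta$, so $\sigma(\beta^J)\in x^*$ by \eqref{concrete}. This means that $x$ omits the theorem $\neg\sigma(\beta^J)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Lambda$ be a consistent normal modal logic, let $3\leq k\leq\omega$ be such that $\Lambda=\mathbf K\oplus\Lambda_k$, and let $\sL=\sL(\Lambda,k)$. Then:
\begin{enumerate}
\item $\sL$ has the finite model property;
\item the extensional members of $Th(\CL)$ are exactly the members of $\Lambda$;
\item the extensional members of $\bCL$ are exactly the members of $\Lambda^\kappa$.
\end{enumerate}
One can always take $k=\omega$. If $\Lambda$ is finitely axiomatizable, one can take $k$ finite, and then $\sL$ is finitely axiomatizable and decidable in doubly exponential space.
\end{theorem}
\begin{proof}
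(i) The frame $F$ validates $Th(\sL)$ by Lemmas~\ref{lem:frame} and \ref{lem:valid}. Some $x\in L^c$ omits $\f_0$. If $x\in X\in\mathcal C_n$, then the logical state $(X,n,+)$ refutes $\f_0$ by Lemma~\ref{lem:truth}.

(ii) We have $\Gamma_0\subseteq\Lambda_k$. By (Nec) and Lemma~\ref{lem:syntax}(i), $\vdash_{\CL}\Box^i\alpha$ for all $i$ and all $\alpha\in\Lambda_k$. The two inclusions now follow from Lemma~\ref{lem:syntax}(ii) and (iii).

(iii) By (ii) and Lemma~\ref{lem:inside}, $\Lambda^\kappa\subseteq\bCL$. Conversely, suppose that an extensional $\f$ fails in a Kripke frame for $\Lambda$. The corresponding $W$-frame of Lemma~\ref{lem:outside} refutes $\f$, and it validates $Th(\CL)$ by Lemma~\ref{lem:syntax}(iii).

For finite $k$, one decides $\f_0$ by searching for a refuting $L$-frame with $2^{2^{O(m\log m)}}$ states that satisfies the four frame conditions and validates the finitely many axioms. Each candidate can be tested in space polynomial in its size and in $m$.
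\end{proof}

In particular, $\CL$ is incomplete whenever $\Lambda$ is Kripke incomplete. We now apply the theorem to two classical results. There is an undecidable finitely axiomatizable normal modal logic \cite[Chapter 16]{CZ}. And, by Thomason \cite{Thomason}, there is a formula $\delta$ such that validity in second-order logic is effectively reducible to $(\mathbf K\oplus\{\delta\})^\kappa$. Both logics are necessarily consistent.

\begin{corollary}
Among the finitely axiomatized systems $\sL$ that have the finite model property and are decidable in doubly exponential space, there is
\begin{enumerate}
\item one for which $Th(\CL)$ is undecidable;
\item one for which second-order validity is effectively reducible to $\bCL$, so that $\bCL$ is not recursively enumerable, nor even arithmetical.
\end{enumerate}
\end{corollary}

By (ii), no effective choice of further axioms or bridge rules can repair the completeness theorem for all such systems.

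\section{Stronger propositional logics}\label{sec:strong}

The construction of Section~\ref{sec:rep} makes no attempt to preserve conditions such as (B) or (W). One might therefore hope that completeness transfers when the agent reasons in, say, $\mathbf R$. In this section we show that it does not.

Let $\sP$ extend $\mathsf{BM.C}$ either by any selection of the propositional entries of Figure~\ref{fig} that omits (M), or by all eleven of them. The first option covers $\mathbf{B}$, $\mathbf{DW}$, $\mathbf{TW}$, $\mathbf T$, $\mathbf E$ and $\mathbf R$. The second gives $\mathsf{RM.C}$. Put $\top:=q\lor\neg q$, $\TT:=\Box\top$ and $\FF:=\neg\TT$.

Let $G$ be a finite set of axioms for the provability logic $\mathbf{GL}$ \cite{Boolos} in which the variable $r$ does not occur. It consists of classical axioms for $\land,\lor,\neg,\to$, the axiom $\Box(p\to q)\to(\Box p\to\Box q)$ and L\"ob's axiom $\mu:=\Box(\Box p\to p)\to\Box p$.

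\begin{definition}
The system $\sL_{\sP}$ extends $\sP$ by the following axioms:
\begin{itemize}
\item[(g1)] $r\to\Box\gamma$, for $\gamma\in G$;
\item[(g2)] $\Box(p\to q)\land\Box p\to\Box q$;
\item[(g3)] $r\to(p\to\TT)$,\quad $r\to(\FF\to p)$,\quad $r\to\neg\FF$,\quad $r\to\Box_L\TT$;
\item[(g4)] $\Box_Lp\to p$;
\item[(g5)] $\Box\Diamond\top\supset(\Box p\lor\Box\neg p)$;
\item[(g6)] $\Box(\Diamond\top\land\Box p)\supset\Box p$.
\end{itemize}
\end{definition}

Axioms (g1) and (g2) make the agent reason in $\mathbf{GL}$, and (g3) makes $\TT$ and $\FF$ behave as truth constants. The work is done by the material axioms (g5) and (g6). Both are theorems of $\mathbf{GL}$, since $\mathbf{GL}$ proves $\Box\Diamond\top\to\Box p$.

For the rest of the section let $\sL=\sL_{\sP}$. Let $\Theta$ be the set of all $\theta$ such that $\vdash_{\sL}\chi\to\Box\theta$ for every formula $\chi$. A \emph{classical theory} is a set that includes $\Theta$ and is maximal consistent in classical propositional logic, with $\to$ read materially and modal formulas read as atoms.

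\begin{lemma}\label{lem:theta}
\begin{enumerate}
\item $\Theta$ contains all substitution instances of theorems of $\mathbf{GL}$. If $\f\to\ff\in\Theta$, then $\vdash_{\sL}\Box\f\to\Box\ff$.
\item Classical theories are non-trivial prime theories.
\item If $s\in S^c$ is non-empty and $\Box\f\notin s$, then $Q^csu$ for a classical theory $u$ with $\f\notin u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (g1) and (g2), $\Theta$ contains all instances of $G$ and is closed under modus ponens. If $\theta\in\Theta$, then $\vdash_{\sL}\theta\to\Box\theta$, so $\vdash_{\sL}\Box\theta\to\Box\Box\theta$ and $\Box\theta\in\Theta$. The second statement follows from $\vdash_{\sL}\Box\f\to\Box(\f\to\ff)$ and (g2).

(ii) It suffices to show that $\vdash_{\sL}\f\to\ff$ implies $\f\to\ff\in\Theta$. By monotonicity $\vdash_{\sL}\Box(\neg\f\lor\f)\to\Box(\neg\f\lor\ff)$. Hence $\neg\f\lor\ff\in\Theta$, and so $\f\to\ff\in\Theta$.

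(iii) The set $\{\ff\mid\Box\ff\in s\}$ includes $\Theta$, is closed under modus ponens and omits $\f$. Apply Lindenbaum's Lemma.
\end{proof}

A \emph{$\sP$-structure} is a tuple $(S,\leq,L,R,*)$ satisfying the frame conditions of $\sP$ and those requirements on $L$-frames that do not mention $Q$ or $Q_L$. The next proposition allows us to keep each logical state apart from its star.

\begin{proposition}\label{prop:split}
Suppose that $\sL$ has a non-theorem, and let $\Psi$ be a finite set of formulas that contains $\FF$ and is closed under subformulas. There are a $\sP$-structure in which $x\in L$ implies $x^*\notin L$, and a monotone map $\pi:S\to2^\Psi$, such that:
\begin{enumerate}
\item the values of $\pi$ are exactly the intersections of non-trivial prime theories with $\Psi$;
\item for formulas in $\Psi$, the relation $\ff\in\pi(s)$ obeys the truth clauses for $\land,\lor,\neg,\to$;
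\item a formula in $\Psi$ is a theorem iff it belongs to $\pi(x)$ for all $x\in L$.
\end{enumerate}
If $\sP=\mathsf{RM.C}$, then $S$ can be taken finite.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{lemma}\label{lem:Lcomplete}
$\sL_{\sP}$ is complete. If $\sP=\mathsf{RM.C}$, it has the finite model property.
\end{lemma}
\begin{proof}
Let $\f_0$ be a non-theorem, and let $\Phi$ consist of the subformulas of $\f_0$ and $\Box\Diamond\top$. Let $\mathcal T$ be the set of intersections of classical theories with $\Phi$. For $A\in\mathcal T$, let $\delta_A$ be the conjunction of the members of $A$ and the negations of the members of $\Phi\setminus A$.

We first build a finite Kripke frame. Write $A\sqsubset B$ if $\Box\f\in A$ always implies $\f,\Box\f\in B$. Write $A\prec B$ if in addition some $\Box\f$ is in $B\setminus A$. Suppose that $\Box\f\in\Phi\setminus A$. By L\"ob's axiom, a classical theory that yields $A$ omits $\Box(\Box\f\to\f)$. Lemma~\ref{lem:theta} and the $\mathbf{GL}$-theorem $\Box p\to\Box\Box p$ then give $B\in\mathcal T$ with $A\prec B$ and $\f\notin B$.

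Let $U$ consist of $\mathcal T$ and a new copy $A'$ of each $A\in\mathcal T$. Put $A'\prec B$ iff $A\sqsubset B$, for $B\in\mathcal T$, and give the copies no predecessors. Then $(U,\prec)$ is finite, transitive and irreflexive, so it validates $\mathbf{GL}$. Put $\tp(A)=\tp(A')=A$.

For $A,B\in\mathcal T$, the following are theorems of $\sL$, by (g5), (g6) and Lemma~\ref{lem:theta}(i):
\begin{gather}
\Box\Diamond\top\supset(\Box\neg\delta_A\lor\Box\neg\delta_B)\qquad(A\neq B),\label{t1}\\
\Box(\Diamond\top\land\Box\neg\delta_B)\supset\Box\neg\delta_B.\label{t2}
\end{gather}
Apply Proposition~\ref{prop:split} to a set $\Psi$ that includes $\Phi$ and contains these theorems. For $s\in S$, fix a non-trivial prime theory $\hat s$ with $\hat s\cap\Psi=\pi(s)$, and put $\tp(s)=\pi(s)\cap\Phi$.

Add each $u\in U$ to the structure as a separate logical point, with $u^*=u$ and $Ruuu$. The result is a disjoint union of $\sP$-structures, and hence a $\sP$-structure. Let $Q$ be $\prec$ on $U$, and define the set of successors of $s\in S$ by
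\[
Q(s)=\begin{cases}
\{A\in\mathcal T\mid\Box\neg\delta_A\notin\pi(s)\}&\text{if }s\in L,\\
\{u\in U\mid\f\in\tp(u)\text{ whenever }\Box\f\in\tp(s)\}&\text{if }s\notin L.
\end{cases}
\]
By Lemma~\ref{lem:theta}(iii), the first set consists of the sets $u\cap\Phi$ for classical $u$ with $Q^c\hat su$. So, for any $s$, the first set is included in the second. Both shrink as $s$ grows, and $L$ is an upset. Hence $Q$ has the required tonicity. For $a,b\in S\cup U$, let $Q_Lab$ iff $\Box_L\f\in\tp(a)$ always implies $\f\in\tp(b)$. We now have an $L$-frame.

Under $V(p)=\{a\mid p\in\tp(a)\}$, we show by induction that a formula of $\Phi$ holds at $a$ iff it is in $\tp(a)$. The propositional cases follow from Proposition~\ref{prop:split}(ii) on $S$, and from classicality on $U$. The case of $\Box$ follows from the properties of $\prec$ and $Q(s)$ just noted. For $\Box_L$, one direction holds by definition. For the other, a non-trivial prime theory omitting $\Box_L\f$ has a $Q^c_L$-successor omitting $\f$. That successor contains $\TT$ by (g3), so it is non-trivial and its type occurs in $S$. By Proposition~\ref{prop:split}(iii), it follows that $\f_0$ fails at a logical state.

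It remains to check (g1)--(g6) under an arbitrary valuation. All $Q$-successors lie in $U$, where the connectives are Boolean and $\mathbf{GL}$ holds. This gives (g1) and (g2). It also makes $\TT$ true everywhere and $\FF$ true nowhere, which gives (g3). The relation $Q_L$ is reflexive because $\sL$ contains (g4), so (g4) is valid. On $U$, axioms (g5) and (g6) hold as theorems of $\mathbf{GL}$.

Finally, let $x\in S$ be logical. Both (g5) and (g6) hold at $x$ unless $x^*\models\Box\Diamond\top$ and $Q(x)\neq\emptyset$, so assume this. The truth of $\Box\Diamond\top$ does not depend on the valuation, so $\Box\Diamond\top\in\pi(x^*)$. By \eqref{t1}, $Q(x)$ has a single member $B$. Hence (g5) holds at $x$.

By \eqref{t2}, $\Box(\Diamond\top\land\Box\neg\delta_B)\notin\pi(x^*)$. So $\widehat{x^*}$ has a classical $Q^c$-successor $u$ omitting $\Diamond\top\land\Box\neg\delta_B$. As $u$ contains $\Diamond\top$, it omits $\Box\neg\delta_B$, and so it has a classical successor whose intersection with $\Phi$ is $B$. Thus $A\sqsubset B$ for $A=u\cap\Phi$, that is, $A'\prec B$. Since $x^*\notin L$, we also have $A'\in Q(x^*)$. Therefore $x^*\models\Box\Box p$ implies $B\models p$, and so $x\models\Box p$. Hence (g6) holds at $x$.

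The frame is finite whenever $S$ is.
\end{proof}

\begin{lemma}\label{lem:CLincomplete}
For $\sL=\sL_{\sP}$, the formula $\nu:=\neg(\Diamond\top\land\Box\Diamond\top)$ is in $\bCL$ but not in $Th(\CL)$.
\end{lemma}
\begin{proof}
Let $\Gamma$ consist of $\Box\mu^\flat$, (g5) and (g6). Every $\alpha\in\Gamma_0\cup\Gamma$ is a theorem of $\mathbf{GL}$, so $\vdash_{\sL}\Box^i\alpha$ for $i\geq1$ by Lemma~\ref{lem:theta}(i). The system $\sL$ also proves the members of $\Gamma$ and $\Box(p\supset q)\land\Box p\to\Box q$. By (g4) and Lemma~\ref{lem:syntax}(i), $\CL$ proves all these formulas, and it proves $\Gamma_0$ by classical logic. Lemmas~\ref{lem:syntax}(ii) and \ref{lem:inside} now give $(\mathbf K\oplus\Gamma)^\kappa\subseteq\bCL$.

Suppose that $\nu$ fails at a point $w$ of a Kripke frame for $\Gamma$. By (g5), $w$ has exactly one successor $u$. Making $p$ true just at the successors of $u$, we see from (g6) that $u$ is reflexive. But then $\mu^\flat$ fails at $u$ when $p$ is false just at $u$, contrary to $w\models\Box\mu^\flat$. Hence $\nu\in\bCL$.

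For unprovability we use van Benthem's frame \cite{vB}. Its points are the natural numbers, $\infty$ and $w$. Each number sees the smaller numbers, $\infty$ sees all numbers, and $w$ sees only $\infty$. Admit only those valuations in which each variable has the same value at $\infty$ as at all sufficiently large numbers. By induction, every extensional formula inherits this property. So the formulas true everywhere under all admitted valuations form a normal logic $\Lambda$.

Theorems of $\mathbf{GL}$ hold at all numbers, and hence at $\infty$. Since nothing sees $w$, the translation of (g1) is in $\Lambda$. Axioms (g5) and (g6) hold at $w$ as well, because $\infty$ is its only successor and $\infty\models\Box p\supset p$. The other axioms of $\sL$ translate to theorems of $\mathbf K$. As $\nu$ fails at $w$, Lemma~\ref{lem:syntax}(iii) shows that $\CL$ does not prove $\nu$.
\end{proof}

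\begin{theorem}\label{thm:strong}
Let $\sP$ be $\mathsf{RM.C}$, or an extension of $\mathsf{BM.C}$ by propositional entries of Figure~\ref{fig} other than (M). Then $\sL=\sL_{\sP}$ is finitely axiomatized and complete, and it has the same modality-free theorems as $\sP$, but $\CL$ is incomplete. If $\sP=\mathsf{RM.C}$, then $\sL$ also has the finite model property and is decidable.
\end{theorem}
\begin{proof}
A modality-free non-theorem of $\sP$ fails in an $L$-frame satisfying the conditions of $\sP$. Replacing $Q$ by $\emptyset$ and $Q_L$ by $\leq$ makes (g1)--(g6) valid in that frame, so the formula is not a theorem of $\sL$. The rest follows from Lemmas~\ref{lem:Lcomplete} and \ref{lem:CLincomplete}, since a finitely axiomatized system with the finite model property is decidable.
\end{proof}

\section{Conclusion}

We have shown that the modular completeness theorem of \cite{SV22} does not extend to all complete systems, nor even to all finitely axiomatized systems with the finite model property. Over a weak relevant base, such systems already yield every consistent finitely axiomatizable normal modal logic as the extensional fragment of $\CL$, together with any gap between its theorems and its Kripke validities. Completeness also fails to transfer over the familiar strong relevant logics.

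Three questions remain. First, Theorem~\ref{thm:strong} gives only incompleteness, and we do not know whether a representation as in Theorem~\ref{thm:main} is possible over $\mathbf{RM}$. Second, Kripke completeness of $\Lambda$ is necessary for completeness of the system $\CL$ in Theorem~\ref{thm:main}. We have not shown that it is sufficient in the full language. Third, the same transfer problem can be posed for the neighbourhood semantics of \cite{SV24}, to which Lemma~\ref{lem:inside} does not apply.

\appendix
\section{Technical appendix}\label{app}

Here we prove Proposition~\ref{prop:split}. Throughout, $\sL=\sL_{\sP}$.

\begin{claim}\label{cl:nontrivial}
The non-trivial prime theories form a $\sP$-structure in which membership obeys the truth clauses for $\land,\lor,\neg,\to$.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:theta}(i) and (g3), a prime theory is non-empty iff it contains $\TT$, and it is proper iff it omits $\FF$. Non-empty theories contain $\neg\FF$. So $*$ preserves non-triviality.

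Suppose that $R^cstu$ with $s,t$ non-empty. Then (a) $u$ is non-empty, since $s$ contains every $\f\to\TT$. Moreover, (b) if $u$ is proper, then so are $s$ and $t$. For $s$ this is clear, and for $t$ it holds because $s$ contains every $\FF\to\ff$.

Universal frame conditions pass from the canonical frame to the substructure. For (WB), (B), (CB), (W) and (C), the canonical witness $y$ is non-empty by (a), applied to the first triple in which it occurs. It is then proper by (b), applied to the second. The witnesses for \eqref{L1} and (ER) contain all theorems and are proper by (b). If $s$ is non-trivial and $\f\to\ff\notin s$, the canonical witnesses $t\ni\f$ and $u\not\ni\ff$ are non-trivial by (a) and (b).
\end{proof}

\begin{claim}
Proposition~\ref{prop:split} holds if $\sP$ omits (M).
\end{claim}
\begin{proof}
Consider the two-element chain $-<+$, where $*$ swaps the elements, only $+$ is logical, and $Rijk$ means $\min(i,j)\leq k$. It satisfies \eqref{L1}, \eqref{L2} and the propositional conditions. Indeed, (WB), (B), (CB), (W) and (C) hold because $\min$ is a semilattice operation, and the others hold by inspection.

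Take the direct product of the structure of Claim~\ref{cl:nontrivial} with this chain. Apart from (M), all requirements on $\sP$-structures are Horn sentences, so they are preserved, with witnesses chosen coordinatewise. Logical states have second coordinate $+$, and so their stars are not logical.

Put $\pi(s,i)=s\cap\Psi$. Property (i) is clear. Property (iii) holds because a member of $L^c$ that omits a formula is non-trivial. For (ii), the projection to the first coordinate preserves $*$ and $R$, and $R^cstu$ implies $R\,(s,i)\,(t,+)\,(u,+)$.
\end{proof}

\begin{claim}
Proposition~\ref{prop:split} holds, with $S$ finite, if $\sP=\mathsf{RM.C}$.
\end{claim}
\begin{proof}
For $l\geq1$, let $Z_l$ be the chain $\{-l,\dots,l\}$ with $\neg a=-a$, where $a\to b$ is $\max(-a,b)$ if $a\leq b$ and $\min(-a,b)$ otherwise. The algebras of $\mathbf{RM}$ are the Sugihara algebras. Every finitely generated Sugihara algebra is finite, and is a subdirect product of algebras of the forms $Z_l$ and $Z_l\setminus\{0\}$ \cite{Dunn70,BD}.

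The $\land,\lor,\neg,\to$-reduct of the Lindenbaum algebra of $\sL$ is a non-trivial Sugihara algebra with bounds $\FF$ and $\TT$. Let $H$ be its subalgebra generated by $\Psi$. Then there are finitely many homomorphisms $h_j:H\to Z_{l_j}$ that preserve the bounds and are jointly injective.

The prime filters of $Z_l$ are the intervals $[i,l]$ with $-l<i\leq l$. Define $\leq$, $R$ and $*$ on them as in the canonical frame, and call a filter logical if it contains $0$. This is the usual Routley--Meyer representation of $Z_l$ \cite{RLR}. It is an $\mathsf{RM.C}$-structure in which membership obeys the truth clauses. (The empty and the full filter can be omitted as in Claim~\ref{cl:nontrivial}, since $a\to l=l$ and $(-l)\to a=l$.) We have $[i,l]^*=[1-i,l]$, so the star of a logical state is not logical.

Let $S$ be the disjoint union of these structures for the $Z_{l_j}$. For a filter $s$ in the $j$th component, put $\pi(s)=\{\ff\in\Psi\mid h_j(\ff)\in s\}$. This map is monotone and satisfies (ii).

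The prime filters of a bounded sublattice of a distributive lattice are exactly the traces of the prime filters of the whole lattice. Also, each prime filter of a finite product is the preimage of a prime filter of one factor. Hence the prime filters of $H$ are exactly the sets $h_j^{-1}(s)$, and they are also exactly the traces of non-trivial prime theories. This gives (i).

By (ER) and modus ponens, $\ff$ is a theorem iff $(\ff\to\ff)\to\ff$ is. For $\ff\in\Psi$, this holds iff $|h_j(\ff)|\leq h_j(\ff)$ for all $j$, that is, iff $h_j(\ff)\geq0$ for all $j$. This gives (iii).
\end{proof}

\end{document}
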